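# Boosting by filtering: the optimal number of rounds when acceptance bounds the error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe's booster AdaBoost:F accepts examples with probability at least the error of its current hypothesis, and it reaches error $\epsilon$ within $1/(2\gamma^2\epsilon)$ rounds when every weak hypothesis has advantage $\gamma$. We determine the best bound that any booster with this property can have. As $\gamma,\epsilon\to0$, it is $(c+o(1))\ln^2(1/\epsilon)/\gamma^2$, where $c\approx0.01898$ is an explicit constant. Our algorithm needs no prior knowledge of $\gamma$, and its analysis covers arbitrary sequences of advantages. The lower bound shows that the rate $O(\ln(1/\epsilon)/\gamma^2)$, which Watanabe suggested for AdaBoost:F, is impossible for every such booster. We also find the optimal constant for each fixed ratio of acceptance probability to error.

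## 1 Introduction

When a dataset is too large to be reweighted, boosting can be done by *filtering* [Sch90, Fre95]. The booster draws examples, discards some at random, and gives the rest to a weak learner. Let $W_t$ be the probability that an example is accepted in round $t$, and let $\rho_t$ be the error of the hypothesis held at that time. Watanabe [Wat99] observed that with AdaBoost [FS97], $W_t$ may be tiny while $\rho_t$ is still large. His algorithm **AdaBoost:F**, later developed into MadaBoost [DW00], caps the weights so that

$$W_t\ge\rho_t\quad\text{in every round.}$$

Thus an accepted example is expensive only when the hypothesis is already accurate. More generally, we call a booster *$\theta$-safe* if $W_t\ge\theta\rho_t$ in every round. Only $\theta\le2$ is possible, since $\rho_1=1/2$ for a balanced target.

The main theorem of [Wat99], its Theorem 2, states that if all advantages are at least $\gamma$, then for every $\epsilon$ we have $W_t<\epsilon$ for some $t\le1/(2\gamma^2\epsilon)$. That paper leaves varying advantages unanalyzed. It also suggests that the true bound may be $O(L/\gamma^2)$, where $L=\ln(1/\epsilon)$.

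Later work followed two lines. MadaBoost, AdaFlat [Gav03] and FilterBoost [BS07] are safe for a constant $\theta$, and their round bounds are polynomial in $1/\epsilon$. The smooth boosters of Kale [Kal07] and of Barak, Hardt and Kale [BHK09] need only $O(L/\gamma^2)$ rounds, which is optimal for unrestricted boosting [Fre95]. However, they fix $\epsilon$ in advance and guarantee an acceptance probability of only about $\epsilon$, whatever the current error is. One can restore safety at the price of $O(L^2/\gamma^2)$ rounds by repeatedly restarting a smooth booster of optimal density [Hol05, VZ13]. A squared logarithm also appears in boosting with Massart noise [DIK+21]. We know of no earlier result showing that the second logarithm is necessary for safe boosting.

We show that it is necessary, and we find the leading constant. For $0<\theta\le2$, define $\lambda\ge0$ and $c(\theta)$ by

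$$2(1+\lambda)e^{-\lambda}=\theta,\qquad c(\theta)=\frac{2\lambda+1}{32(1+\lambda)^2}. \tag{1}$$

**Main result (Theorems 2 and 3).** *As $\gamma,\epsilon\to0$, the optimal worst-case number of rounds of a $\theta$-safe booster is*

$$\bigl(c(\theta)+o(1)\bigr)\frac{\ln^2(1/\epsilon)}{\gamma^2}.$$

In Watanabe's setting, $c(1)\approx1/52.7$. At the extreme, $c(2)=1/32$.

Section 2 shows that one extra line in AdaBoost:F already gives the right order, with constant $1/4$. Section 3 attains $c(\theta)$, using a branching program of polynomial size as the final hypothesis. Section 4 proves the lower bound. Section 5 counts examples and implements the algorithm by sampling.

### Basic Notations

Let $D$ be a distribution on a domain $X$, and let $f_*:X\to\{-1,+1\}$ be the target. We write $y=f_*(x)$, and $\mathrm E$ denotes expectation under $D$. The generator $\mathbf{EX}$ returns $(x,y)$ with $x$ drawn from $D$.

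In round $t$, the booster holds a hypothesis $f_t$ that is a function of the earlier weak hypotheses $h_1,\dots,h_{t-1}$. Its error is $\rho_t$. The booster chooses a filter $w_t:X\to[0,1]$, whose acceptance probability is $W_t=\mathrm E[w_t]>0$. Then **WeakLearn** returns $h_t:X\to\{-1,+1\}$. The *advantage* $\gamma_t$ of $h_t$ is its accuracy on accepted examples minus $1/2$; that is,

$$\mathrm E[w_t\,y\,h_t]=2\gamma_tW_t.$$

Throughout, $0<\epsilon\le1/4$, $L=\ln(1/\epsilon)$ and $c=c(\theta)$. Constants in $O(\cdot)$ may depend on $\theta$, but not on $\gamma$ or $\epsilon$. As in [Wat99], we first suppose that the booster can obtain the probabilities it needs. This assumption is removed for our main algorithm in Section 5.

## 2 Adaptive Boosting by Weighted Majority

AdaBoost:F keeps a weighted vote $F$, predicts $\operatorname{sign}F$, and uses the filter $w(yF)$, where $w(m)=\min\{1,e^{-m}\}$. It is 1-safe because every misclassified example is accepted. The potential used in [Wat99] is essentially $\mathrm E[\varphi(yF)]$, where

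$$\varphi(m)=w(m)+\max\{0,-m\}.$$

That analysis loses a factor $1/\epsilon$ because the potential may be far larger than $W_t$. We prevent this by shrinking the vote after each round. The shrinking step is borrowed from AdaBoost.S of Mukherjee, Rudin and Schapire [MRS13], who use it with the exponential loss.

Start with $F_1=0$, and after round $t$ set

$$F'=F_t+\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t}\,h_t,\qquad F_{t+1}=\sigma F',$$

where $\sigma\in[0,1]$ minimizes $\mathrm E[\varphi(\sigma yF')]$. We may assume $|\gamma_t|<1/2$, since otherwise $h_t$ or $-h_t$ has error zero.

**Theorem 1.** This booster is 1-safe. If $W_T\ge\epsilon$, then $\sum_{t\le T}\gamma_t^2\le L^2/4+O(L\ln L)$.

**Proof.** Safety holds as for AdaBoost:F. Let $V_t=\mathrm E[\varphi(yF_t)]$, so that $V_1=1$. We have $\varphi'=-w$, and $\ln w$ is nonincreasing and 1-Lipschitz. Integration gives $\varphi(m+u)\le\varphi(m)+w(m)(e^{-u}-1)$ for all real $m,u$. Hence

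$$V_t-V_{t+1}\ge W_t\Bigl(1-\sqrt{1-4\gamma_t^2}\Bigr)\ge2\gamma_t^2W_t.$$

The choice of $\sigma$ ensures $\mathrm E[w_t\,yF_t]\ge0$: either $F_t=0$, or the derivative in $\sigma$ was nonpositive at the minimizer. Separating positive and negative margins, and using Jensen's inequality, we get

$$\mathrm E[\max\{0,-yF_t\}]\le \mathrm E[w_t\ln(1/w_t)]\le W_t\ln(1/W_t).$$

Thus $W_t\le V_t\le G(W_t)$, where $G(u)=u\ln(e/u)$ is increasing on $(0,1]$. Define $u_t$ by $G(u_t)=V_t$. Then $u_t\le W_t$, and

$$2\gamma_t^2\le\frac{V_t-V_{t+1}}{u_t}\le\int_{u_{t+1}}^{u_t}\frac{\ln(1/u)}u\,du.$$

Summing gives $\sum_{t<T}\gamma_t^2\le\frac14\ln^2(1/u_T)$. Finally, $G(u_T)\ge\epsilon$ implies $\ln(1/u_T)\le L+O(\ln L)$, and $\gamma_T^2\le1/4$. $\square$

## 3 Optimal Adaptive Boosting

Our main algorithm keeps a partition of $X$ into *cells*. It splits every cell by the new weak hypothesis and then merges similar cells, following Mansour and McAllester [MM02]. Within each cell, the filter accepts equal masses of the two labels, as in [KM99, KS05]. The new ingredients are the distribution of weight among the cells and the potential used to analyze it.

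For a cell $v$, let $p_v$ and $n_v$ be the masses of its positive and negative instances. We call the list of these pairs the *table* of the partition. Define

$$\mu_v=\min\{p_v,n_v\},\qquad M_v=\max\{p_v,n_v\},\qquad z_v=\ln(M_v/\mu_v),$$

with $z_v=\infty$ if $\mu_v=0$. We call $z_v$ the *depth* of $v$. The current hypothesis predicts the majority label of each cell, with ties going to $+1$. Its error is $\rho=\sum_v\mu_v$.

Misclassified instances in deep cells take longest to separate from their neighbors, so the filter should favor them. We rank these instances by depth after adding exponential noise of rate $s\in(0,1/2]$, a smoothing device familiar from [KV05]. The misclassified mass whose perturbed depth exceeds $\tau$ is

$$N(\tau)=\sum_v\min\bigl\{\mu_v,\ \mu_v^{1-s}M_v^{s}e^{-s\tau}\bigr\}. \tag{2}$$

An instance at relative rank $x=N(\tau)/\rho$ is accepted with probability

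$$\omega(x)=\min\{1,b/x\},\qquad b=e^{-\lambda}.$$

Direct integration and (1) give

$$\int_0^1\omega=\frac\theta2,\qquad \int_0^1\omega^2\le2b,\qquad I:=\int_0^1x\,\omega(x)^2dx=b^2\Bigl(\lambda+\frac12\Bigr)=4c\theta^2. \tag{3}$$

The algorithm is given in Figure 1.

> **Algorithm DepthBoost**
>
> Start with the single cell $X$. For $t=1,2,\dots$, while $\rho>0$:
>
> 1. Set $k=\lfloor\ln(1/\rho)\rfloor$, $j=\lfloor\sqrt k\rfloor$, $s=1/\sqrt{j+4}$ and $a_j=s\,e^{-(j+1)^2}$.
> 2. Call **WeakLearn** on examples from **FiltEX**, obtaining $h_t$.
> 3. Split every cell according to the value of $h_t$.
> 4. Set $Z=2\ln(t^2/(sa_j))$. Separately for each majority label, merge all cells of depth at least $Z$, and merge the remaining cells that have equal values of $\lfloor t^2z_v\rfloor$.
>
> **Procedure FiltEX**
>
> Repeat until an example is accepted:
>
> 1. Draw $(x,y)$ from $\mathbf{EX}$ and find its cell $v$. Reject it if $\mu_v=0$.
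> 2. Otherwise let $\tau$ be $z_v$ plus an exponential random variable of rate $s$.
> 3. Accept with probability $\omega(N(\tau)/\rho)$ if $y$ is the minority label of $v$, and with $\mu_v/M_v$ times that probability otherwise.

Figure 1: The optimal $\theta$-safe booster.

Note that neither $\gamma$ nor $\epsilon$ occurs in the algorithm.

**Theorem 2.** For every weak learner, **DepthBoost** satisfies $W_t=\theta\rho_t$, the errors $\rho_t$ are nonincreasing, and for every $\epsilon$,

$$\sum_{t:\ \rho_t\ge\epsilon}\gamma_t^2\ \le\ c(\theta)L^2+O(L^{7/4}).$$

After $t$ such rounds, the hypothesis is a branching program over $h_1,\dots,h_t$ of width $O(t^2\ln(t/\epsilon))$.

**Remark.** Take $\theta=1$, suppose $\gamma_t\ge\gamma$ throughout, and put $W_t=0$ if $\rho_t=0$. Then $\rho_t=W_t<\epsilon$ for some $t\le(c(1)L^2+O(L^{7/4}))/\gamma^2$. This is the conclusion of [Wat99, Theorem 2], under the same hypothesis, with the new bound in place of $1/(2\gamma^2\epsilon)$.

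For a table and parameters $s$ and $a>0$, we use the potential

$$\Phi_{s,a}=\int_0^\infty\ln\Bigl(1+\frac{N(\tau)}a\Bigr)d\tau.$$

Three lemmas bound its size, its decrease under splitting, and its increase under merging.

**Lemma 1.** Let $0<s,\rho\le1$ and $\ell=\ln(1+\rho/a)$. If a function $N$ satisfies $0\le N(\tau)\le\min\{\rho,\rho^{1-s}e^{-s\tau}\}$, then

$$\int_0^\infty\ln\Bigl(1+\frac{N(\tau)}a\Bigr)d\tau\le\ell\ln\frac1\rho+\frac{\ell^2/2+\ell}{s}.$$

In particular, this bounds $\Phi_{s,a}$ for every table of error at most $\rho$.

**Proof.** The range $\tau\le\ln(1/\rho)$ contributes at most $\ell\ln(1/\rho)$. On the remaining range, substitute $r=\ln(1+\rho^{1-s}e^{-s\tau}/a)$. The contribution is at most

$$\frac1s\int_0^\ell\frac{r}{1-e^{-r}}\,dr\le\frac1s\int_0^\ell(1+r)\,dr.$$

The last assertion follows by applying Hölder's inequality to (2). $\square$

**Lemma 2.** For every $a>0$, the splitting in round $t$ decreases $\Phi_{s,a}$ by at least

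$$\frac{(1-s)^2}{1+4a/(b\rho_t)}\cdot\frac{\gamma_t^2}{2c}.$$

Moreover, $W_t=\theta\rho_t$.

**Proof.** Write $\rho=\rho_t$. Cells with $\mu_v=0$ contribute nothing and can be ignored. For the others, define $\nu_v(\tau)=s\mu_ve^{s(z_v-\tau)}$ if $\tau>z_v$, and $\nu_v(\tau)=0$ otherwise. The function $N$ decreases continuously from $\rho$ to $0$, with derivative $-\sum_v\nu_v$ except at finitely many points. Hence, for every bounded continuous $g$,

$$\sum_v\int_0^\infty\nu_v(\tau)\,g(N(\tau))\,d\tau=\int_0^\rho g(x)\,dx. \tag{4}$$

In cell $v$, the filter accepts mass $q_v=\int\nu_v\,\omega(N/\rho)\,d\tau$ of each label. By (3) and (4), $W_t=2\sum_vq_v=\theta\rho$. Let

$$\Delta_v=\Pr[h_t=1\mid v,\,y=1]-\Pr[h_t=1\mid v,\,y=-1].$$

Cell $v$ contributes $2q_v\Delta_v$ to $\mathrm E[w_tyh_t]$. Therefore

$$\gamma_t\theta\rho=\sum_vq_v\Delta_v. \tag{5}$$

We need the following form of Pinsker's inequality, which is known [Gil10]. We include a short proof.

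*Claim 1.* If $P,Q$ are distributions on $\{-1,+1\}$ and $\Delta=P(1)-Q(1)$, then $\sum_iP(i)^{1-s}Q(i)^s\le1-2s(1-s)^2\Delta^2$.

Indeed, let $g(1)=-4\Delta$ and $g(-1)=0$. Hölder's inequality and Hoeffding's lemma bound the sum by

$$(\mathrm E_Pe^{sg})^{1-s}(\mathrm E_Qe^{-(1-s)g})^s\le e^{s(1-s)(-4\Delta^2+2\Delta^2)}.$$

The claim follows because $1-e^{-x}\ge(1-s)x$ for $0\le x\le2s$.

Let $\widetilde N$ be the function (2) after splitting. If $\tau\le z_v$, the terms of the two children of $v$ sum to at most $\mu_v$, which is the term of $v$. If $\tau>z_v$, the term of $v$ is $\mu_v^{1-s}M_v^se^{-s\tau}$. Since $s\le1/2$, a child with label masses $u,u'$, taken in either order, has term at most $u^{1-s}(u')^se^{-s\tau}$. Take $u$ to be the mass of the minority label of $v$ and apply Claim 1. This yields

$$N(\tau)-\widetilde N(\tau)\ge2(1-s)^2\sum_v\nu_v(\tau)\Delta_v^2.$$

By concavity of the logarithm, the potential therefore decreases by at least $2(1-s)^2R$, where

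$$R=\sum_v\int_0^\infty\frac{\nu_v(\tau)\Delta_v^2}{N(\tau)+a}\,d\tau.$$

Finally, apply the Cauchy–Schwarz inequality to (5). Using (4), (3) and $I\ge b^2/2$, we obtain

$$(\gamma_t\theta\rho)^2\le R\int_0^\rho\omega(x/\rho)^2(x+a)\,dx\le R\rho^2I\Bigl(1+\frac{4a}{b\rho}\Bigr).$$

Substituting $I=4c\theta^2$ proves the lemma. $\square$

**Lemma 3.** The merging in round $t$ leaves the error $\rho$ unchanged. For every $a\ge a_j$, it increases $\Phi_{s,a}$ by at most $(1+\ln(1+\rho/a))/t^2$.

**Proof.** Merged cells share their majority label, so the error is unchanged.

Consider first the cells of depth less than $Z$. The depth of a union exceeds that of any constituent by at most $1/t^2$. After merging, these cells therefore contribute at most $N(\tau-1/t^2)$ to (2), where $N$ is the function before merging and equals $\rho$ at negative arguments. This shift adds at most $\ln(1+\rho/a)/t^2$ to the potential.

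The other cells have total minority mass at most $e^{-Z}$. By Hölder's inequality, after merging they contribute at most $e^{-(1-s)Z}e^{-s\tau}\le(sa_j/t^2)e^{-s\tau}$. Since $\ln(1+x+x')\le\ln(1+x)+x'$ for $x,x'\ge0$, they add at most $1/t^2$. $\square$

**Proof of Theorem 2.** Splitting cannot increase the error, so $\rho_t$ is nonincreasing. The width bound holds because at most $2(t^2Z+2)$ cells remain after merging.

Call the rounds with a given value of $j$ *phase $j$*. In this phase $e^{-(j+1)^2}<\rho_t\le e^{-j^2}$, and so $a_j/\rho_t\le s$. Use the potential $\Phi_{s,a_j}$, and put

$$\ell=\ln(1+e^{-j^2}/a_j)=2j+O(\ln(j+2)).$$

Lemma 1 bounds the potential at the start of the phase. By Lemma 3, all the merges together add at most $2(\ell+1)$. The potential is nonnegative, so Lemma 2 gives

$$\frac{(1-s)^2}{2c(1+4s/b)}\sum_{t\text{ in phase }j}\gamma_t^2\ \le\ \ell j^2+\frac{\ell^2/2+\ell}s+2(\ell+1)=2j^3+O\bigl((j+1)^{5/2}\bigr).$$

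Since $s=1/\sqrt{j+4}$, the sum over phase $j$ is at most $4cj^3+O((j+1)^{5/2})$. Every round with $\rho_t\ge\epsilon$ has $j\le\sqrt L$. Summing over these phases gives $cL^2+O(L^{7/4})$. $\square$

## 4 Limits of Adaptive Boosting

We now show that $c(\theta)$ cannot be reduced. As in Freund's majority-vote game [Fre95], the weak learner is an adversary that sees the filters and must supply advantage at least $\gamma$. This is all that [Wat99, Theorem 2] assumes about it. The booster may know $D$, $f_*$, $\gamma$ and $\epsilon$, may be randomized, and may use any measurable filters. Its hypothesis may be any function of the values of the weak hypotheses received.

Let $D$ be uniform on $[0,1]$, and let $f_*$ be positive on exactly half of this interval.

**Theorem 3.** Let $0<\gamma\le c\theta/2$. There is a weak learner with advantage always at least $\gamma$ such that every $\theta$-safe booster has, for every $\epsilon$, error $\rho_t>\epsilon$ whenever

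$$t\le\frac1{\gamma^2}\left[(1-8\gamma)\Bigl(1-\frac{\gamma^2}{c^2\theta^2}\Bigr)c\,L^2-O(L^{3/2}\ln L)\right].$$

**Remark.** The coefficient of $L^2$ is always at least $c/2$, and it tends to $c$ as $\gamma\to0$. In particular, neither AdaBoost:F nor any other $\theta$-safe booster has an $O(L/\gamma^2)$ bound.

**Proof.** The adversary keeps its own partition into cells, on each of which all returned hypotheses are constant. The booster's error is then at least $\sum_v\min\{p_v,n_v\}$. A cell is *pure* if it contains only one label.

*Two kinds of answer.* Given a filter $w$ with $\mathrm E[w]=W$, let $q_v^+$ and $q_v^-$ be the accepted masses of the two labels in $v$, and let $q_v=\min\{q_v^+,q_v^-\}$.

A *constant answer* on $v$ predicts the label with larger accepted mass. It contributes $|q_v^+-q_v^-|$ to $\mathrm E[wyh]$.

A *split with bias $\Delta$* makes $h$ correct on a fraction $(1+\Delta)/2$ of each label in $v$, under both $D$ and $wD$. It exists by Lyapunov's theorem [Lya40]: given finitely many finite nonatomic measures on a set and $u\in[0,1]$, some subset has fraction $u$ of each measure. The split contributes $(q_v^++q_v^-)\Delta\ge2q_v\Delta$, and it replaces $v$ by the two parts on which $h$ is constant.

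If constant answers on all cells give advantage at least $\gamma$, the adversary uses them. Otherwise we call the round *balanced*. In a balanced round,

$$\sum_vq_v>(1/2-\gamma)W. \tag{6}$$

*Phases.* Put $j_0=\lceil64/\theta\rceil$. Initially there is, for each $j\ge j_0$, a *reserve cell* with positive mass $e^{-j^2}$ and negative mass $2^{-j}$. The rest of $X$ forms two pure cells.

The adversary runs phases $j=j_0,j_0+1,\dots$. At the start of phase $j$, reserve cell $j$ becomes *active*. Parts of active cells remain active as long as $z_v=\ln(n_v/p_v)$ is positive. A part with $z_v\le0$ is cut into two pure cells and retired. Let $P$ be the total positive mass of the active cells, and put $a=e^{-(j+1)^2}$. The phase ends as soon as $P\le ja$, and all active cells are then cut into pure cells and retired.

Thus, at every call in phase $j$,

$$ja<P\le\rho_t\le W/\theta. \tag{7}$$

The adversary's potential is

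$$\Psi=\int_0^\infty\ln\Bigl(1+\frac{N(\tau)}a\Bigr)d\tau,\qquad\text{where now}\quad N(\tau)=\sum_{v\text{ active},\ z_v>\tau}p_v.$$

At the start of the phase, $\Psi\ge(j^2-j)(2j+1)$. We always have $N(\tau)\le\min\{P,e^{-\tau}\}$. Hence Lemma 1, with $s=1$ and $\rho=ja$, gives $\Psi=O(j^2\ln j)$ once $P\le ja$. The phase therefore cannot end until $\Psi$ has decreased by

$$2j^3-O(j^2\ln j). \tag{8}$$

*The answer in a balanced round.* Before every call, cut each active cell into finitely many cells of the same depth, each with positive mass at most $a$. This leaves $\Psi$ unchanged. Order the active cells by decreasing depth, and assign them consecutive intervals $J_v\subseteq[0,P]$ of lengths $p_v$. Let $\psi_v$ be the average of $1/(x+a)$ over $J_v$. Then

$$\Psi=\sum_{v\text{ active}}p_v\psi_vz_v,\qquad x\le\frac1{\psi_v}\le P+a\le\frac{2W}\theta\quad(x\in J_v). \tag{9}$$

Define

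$$S=\sum_{v\text{ active}}\frac{q_v^2}{p_v\psi_v},\qquad \kappa=2\gamma+\frac4{\theta j}.$$

Since $c\le1/32$, our assumptions give $\kappa\le1/8$.

*Claim 2.* In a balanced round, $S\ge4c(1-4\kappa)W^2$.

To prove this, note that pure cells have $q_v=0$. The remaining reserve cells have total positive mass at most $2a\le2W/(\theta j)$. By (6), the sum of $q_v$ over active cells is at least $(1-\kappa)W/2$.

Define $g:[0,1]\to[0,1]$ to equal $q_v/p_v$ on the interval $(\theta/W)J_v$, and zero elsewhere. These intervals lie in $[0,1]$ by (7). Then $\int g\ge(1-\kappa)\theta/2$, and (9) gives $S\ge(W/\theta)^2\int xg(x)^2dx$.

For each $x$, the value $u=\omega(x)$ minimizes $xu^2-2bu$ over $[0,1]$. Integrating and using (3), we obtain

$$\int_0^1xg(x)^2dx\ \ge\ I-2b\Bigl(\frac\theta2-\int_0^1g\Bigr)\ \ge\ I-b\theta\kappa\ \ge\ (1-4\kappa)I,$$

because $b\theta=2b^2(1+\lambda)\le4I$. Since $I=4c\theta^2$, the claim follows.

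The adversary gives constant answers on the inactive cells, and splits each active cell with bias

$$\Delta_v=\frac{\gamma Wq_v}{p_v\psi_vS}.$$

By (9) and Claim 2, $\Delta_v\le\Delta_0:=\gamma/(c\theta)\le1/2$, so these splits are legal. Also $\sum_vq_v\Delta_v=\gamma W$, so the advantage is at least $\gamma$.

*Claim 3.* This answer decreases $\Psi$ by at most $\gamma^2/\bigl(2c(1-4\kappa)(1-\Delta_0^2)\bigr)$.

To prove this, let $\pi_v(\tau)$ be the fraction of the positive mass of $v$ lying in children with $\ln(n/p)>\tau$. For $\tau\ge0$, the new function $N$ is $\widetilde N(\tau)=\sum_vp_v\pi_v(\tau)$. The function $1/(x+a)$ is decreasing, so among $[0,1]$-valued densities of a given total mass, its integral is largest for the indicator of an initial interval. Therefore

$$\ln\Bigl(1+\frac{\widetilde N(\tau)}a\Bigr)=\int_0^{\widetilde N(\tau)}\frac{dx}{x+a}\ge\sum_v\pi_v(\tau)\,p_v\psi_v.$$

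The integral $\int_0^\infty\pi_v(\tau)d\tau$ is at least the mean of $\ln(n/p)$ over the two children, weighted by positive mass. This mean is

$$z_v-\Delta_v\ln\frac{1+\Delta_v}{1-\Delta_v}\ \ge\ z_v-\frac{2\Delta_v^2}{1-\Delta_0^2}.$$

By (9), the decrease of $\Psi$ is at most

$$\frac2{1-\Delta_0^2}\sum_vp_v\psi_v\Delta_v^2=\frac{2\gamma^2W^2}{(1-\Delta_0^2)S}.$$

Claim 2 now gives Claim 3.

Rounds that are not balanced leave $\Psi$ unchanged. By (8) and Claim 3, completing phase $j$ takes at least

$$\gamma^{-2}\bigl[4c(1-8\gamma)(1-\Delta_0^2)j^3-O(j^2\ln j)\bigr]$$

calls. By (7), the error exceeds $\epsilon$ throughout all phases with $j\le\sqrt L-1$. Summing over these phases proves the theorem. $\square$

## 5 Fully Adaptive Learning

In [Wat99], running time is measured by calls of the generator. If **WeakLearn** takes $m$ examples per round, the filter makes $m/W_t$ calls on average in round $t$. The relevant quantity is therefore $\sum_t1/W_t$, for which Watanabe's theorem gives $O(1/(\gamma^2\epsilon^2))$. We show that **DepthBoost** has the optimal order here, even among boosters that know $\epsilon$ and are not safe.

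**Theorem 4.**

(a) **DepthBoost** satisfies $\sum_{t:\rho_t\ge\epsilon}\gamma_t^2/W_t=O(L/\epsilon)$. In particular, if $\gamma_t\ge\gamma$ throughout, the sum of $1/W_t$ over these rounds is $O(L/(\epsilon\gamma^2))$.

(b) Let $\gamma\le1/4$ and $\epsilon<1/8$. In the model of Section 4, there is a weak learner of advantage at least $\gamma$ against which every booster that reaches error at most $\epsilon$ has

$$\sum_t\frac1{W_t}\ge\frac{\ln(1/(8\epsilon))}{176\,\epsilon\gamma^2}.$$

**Proof.** (a) The rounds with a given value of $k$ share the same $j$ and $s$. Apply Lemmas 1–3 to them with $a=e^{-k-1}\ge a_j$. The initial potential is $O(k+1)$, the merges add $O(1)$, and each split removes $\Omega(\gamma_t^2)$. Hence these rounds have $\sum\gamma_t^2=O(k+1)$. They also have $W_t\ge\theta e^{-k-1}$. Now sum over $k\le L$.

(b) Start with one cell $v_0$ of positive mass $2\epsilon$ and negative mass $1/2$, and one pure cell. Give constant answers whenever they suffice. Otherwise (6) implies $W\le8\epsilon$, and we split every cell with bias $2\gamma$, which gives advantage $\gamma$.

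After $r$ splitting rounds, let $P^+$ and $P^-$ be the distributions of the cell containing a random positive and a random negative instance of $v_0$. By the chain rule,

$$\mathrm{KL}(P^+\|P^-)=2r\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le11r\gamma^2.$$

A hypothesis of error at most $\epsilon$ predicts $+1$ on a set $A$ of cells with $P^+(A)\ge1/2$ and $P^-(A)\le2\epsilon$. By the data processing inequality, the divergence is at least $\frac12\ln\frac1{2\epsilon}-\ln2=\frac12\ln\frac1{8\epsilon}$. This bounds $r$ from below, and each of the $r$ rounds contributes at least $1/(8\epsilon)$ to the sum. $\square$

**Remark.** For constant $\epsilon$, Blanc, Hayderi, Koch and Tan [BHKT24] prove an $\widetilde\Omega(1/\gamma^2)$ sample overhead for smooth boosting, even when examples may be reused. Part (b) concerns filtering only, and it determines the dependence on $\epsilon$.

It remains to obtain the tables from examples. As in [Wat99], the implementation takes $\epsilon$ and a confidence parameter $\delta$ as inputs. It uses them only for stopping and for estimation.

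**Theorem 5.** Fix $\theta<\theta'\le2$. There is an implementation that uses only $\mathbf{EX}$ and **WeakLearn** and has the following properties with probability at least $1-\delta$. It is $\theta$-safe, it halts only with error at most $\epsilon$, and

$$\sum_t\gamma_t^2\le c(\theta')L^2+O(L^{7/4}),\qquad \sum_t\gamma_t^2/W_t=O(L/\epsilon).$$

The estimation in round $t$ takes time polynomial in $t$, $1/\epsilon$ and $\ln(1/\delta)$. Constants may also depend on $\theta'$.

**Proof.** Let $\eta_t=\xi\epsilon^5/t^7$ for a sufficiently small constant $\xi$. Run **DepthBoost** with parameter $\theta'$ and three changes.

1. Initially and after each split, estimate the table by the frequencies in a fresh sample. The table to be used in round $t$ is estimated within $\eta_t^2/2$ in $\ell_1$ distance.
2. Stop when the estimated error $\hat\rho$ is at most $\epsilon/2$.
3. Let $k$ be the largest value of $\lfloor\ln(1/\hat\rho)\rfloor$ seen so far.

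While the algorithm runs, $1/(sa_j)=O(\epsilon^{-2})$, and round $t$ involves $K=O(t^3/\epsilon)$ cells. By Hoeffding's inequality, polynomially many examples make the $t$th estimate accurate with probability $1-\delta/(2t^2)$. Assume that all estimates are accurate. Merging does not increase $\ell_1$ distance.

In round $t$, split the estimated table using the true conditional probabilities of $h_t$ given cell and label. Call the result $B_t$, and let $\hat\gamma_t$ be the advantage computed from it. Lemma 2 applies exactly to this split, with $\hat\gamma_t$ in place of $\gamma_t$. The true values of $\rho_t$, $W_t$ and $\gamma_tW_t$ differ from their estimated counterparts by at most $\eta_t^2$. For small $\xi$, this gives $W_t\ge\theta\rho_t$ and $|\gamma_t-\hat\gamma_t|\le1/t$, and it justifies the stopping rule.

Next, $B_t$ is replaced by a fresh estimate at distance at most $\eta_t^2$. If a cell has new minority mass at least $\eta_t$, its term in (2) grows by a factor of at most $1+2\eta_t$. By Hölder's inequality, the other cells together contribute at most $\sqrt{K\eta_t}\,e^{-s\tau}$. Since $N(\tau)\le e^{-s\tau}$, the replacement increases $\Phi_{s,a}$, for any $a\ge a_j$, by at most

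$$\frac{2\eta_t+\sqrt{K\eta_t}}{sa_j}\le\frac1{t^2}.$$

All the replacements together raise the estimated error by at most $\epsilon/2$. Thus $e^{-k-1}<\hat\rho\le2e^{-k}$ at every call, and the logarithm in Lemma 3 grows by at most $\ln2$.

The proofs of Theorems 2 and 4(a) therefore apply to $\hat\gamma_t$, with $O(1)$ added to each potential budget and with $\epsilon/2$ in place of $\epsilon$. Over any set of rounds we have $(\sum\gamma_t^2)^{1/2}\le(\sum\hat\gamma_t^2)^{1/2}+2$, which transfers both bounds to $\gamma_t$. $\square$

Since $c$ is continuous, sampling achieves any leading constant above $c(1)$ in Watanabe's setting. With his **AdaSelect** as the weak learner, we obtain a learning algorithm that needs no advance information about the advantages.

Three questions remain. First, the examples used to estimate the tables are not counted in Theorem 4, and our polynomial bound on their number is large. Second, for 1-safe boosters that must output weighted majority votes, Theorems 1 and 3 only place the optimal constant between $c(1)$ and $1/4$. Third, for a fixed small $\gamma$, our two leading constants differ by a factor $1+O(\gamma)$.
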